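# The Excitation Needed for Efficient Sparse Identification of Stochastic Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much excitation a polynomial-time algorithm needs in order to find the zero elements of an $s$-sparse parameter in $\mathbb R^r$ when the regressors are generated by feedback. Let $\lambda_n$ be the smallest eigenvalue of the information matrix and $R_n$ the regressor energy. In open loop, thresholded least squares succeeds once $\lambda_n\gtrsim\log r$. Under feedback its guarantee requires $\lambda_n\gtrsim r\log R_n$, whereas exhaustive search needs only $\lambda_n\gtrsim s\log R_n$.

We first construct linear closed loops with Gaussian noise whose excitation is large, although their data can be simulated from fewer than $r$ linear equations on the parameter. We then show that for $s=r^\gamma$, $1/2<\gamma<1$, no polynomial-time algorithm can replace the factor $r$ by $o(r)$, assuming the conjectured hardness of negatively spiked sparse PCA. Thresholded least squares is therefore optimal in order among all efficient algorithms.

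Finally, for parameters with entries in $\{0,\pm1\}$, exhaustive search needs only $\lambda_n\gtrsim\log r$ under any feedback. We give a polynomial-time algorithm that succeeds when $\lambda_n\ge65r^2$, however large $R_n$ is. Under a subset-sum assumption, the exponent $2$ cannot be lowered.

## I. Introduction

In a control system the regressors depend on past outputs, and hence on past noise. The basic result for this situation is due to Lai and Wei [2]: least squares (LS) is consistent if $\log R_n=o(\lambda_n)$. Guo [3] developed the corresponding analysis for self-tuning regulators.

When the parameter is sparse, one also wants to find its zero elements. Zhao, Yin and Bai in [4] did so with a weighted $L_1$ penalty, under a stronger excitation condition. Wang and Zhu in [1] observed that thresholding the LS estimate suffices. Their algorithm solves no additional optimization problem and needs only the Lai–Wei condition. For a fixed dimension, computational efficiency thus costs no excitation.

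Sparsity matters most when the dimension $r$ is large, and then the constant in the LS error bound becomes important. It is proportional to $r$, however sparse the parameter is. Abbasi-Yadkori, Pál and Szepesvári in [6] obtained confidence sets that scale with the sparsity $s$, using a predictor that is not known to be computable in polynomial time. Khamaru et al. in [7] and Lin et al. in [8] proved statistical lower bounds for adaptively collected data. These bounds do not distinguish fast algorithms from slow ones.

Computational lower bounds for sparse regression have been developed for regressors that do not react to the noise. Zhang, Wainwright and Jordan in [9] and Lin, Mirrokni and Woodruff in [12] treated worst-case designs. Buhai, Ding and Tiegel in [10] and Kelner et al. in [11] treated Gaussian designs with fewer observations than parameters, so that $\lambda_n=0$. Chen et al. in [13] separated two models of variable selection by sample size, but their adaptive model is adversarial and does not describe causal feedback.

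Two questions remain. Can an efficient algorithm use sparsity to lower the excitation requirement of [1]? Can sparse identification be computationally hard at all when $\lambda_n$ is large? In open loop it cannot, because thresholded LS already succeeds at $\lambda_n\ge16\log r$. Any such hardness must therefore be caused by feedback.

The contributions of this paper are as follows.

1. We construct linear closed loops in which $\lambda_n$ grows linearly with $n$, and whose data can be simulated from an underdetermined system of linear equations (Theorem 1).
2. We prove that the condition $\lambda_n\gtrsim r\log R_n$ of thresholded LS is optimal in order among all polynomial-time algorithms when $s=r^\gamma$ with $1/2<\gamma<1$. For every $\gamma\in(0,1)$, efficient algorithms need polynomially more excitation than exhaustive search (Theorem 2).
3. For parameters in $\{0,\pm1\}^r$, we give a polynomial-time algorithm that identifies the parameter exactly when $\lambda_n\ge65r^2$, under arbitrary feedback and without the Lai–Wei condition (Theorem 3).
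4. We show that $\lambda_n\ge r^{2-\epsilon}$ is not enough for this task in polynomial time, although $\lambda_n\ge24\log r$ is enough statistically. We also obtain a gap for exact identification of the zero set with only $\log\log r$ nonzero real coefficients (Theorem 4).

Theorems 1 and 3 are unconditional. Theorems 2 and 4 rest on average-case complexity assumptions, stated below. Some assumption is unavoidable at present, since the exhaustive searches could be done in polynomial time if $\mathrm P=\mathrm{NP}$. To our knowledge, these are the first computational lower bounds on excitation in stochastic regression.

Section II formulates the problem. Section III presents the construction and the optimality theorem. Section IV applies the construction to exact identification of the zero set, and Section V concludes.

## II. Problem Formulation

### A. Some preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_W^2=x^\top Wx$, and $\|x\|_0$ for the number of nonzero entries of $x$. Logarithms are natural unless a base is shown. Asymptotic notation refers to $r\to\infty$, and $r$ is assumed large throughout.

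For the total variation distance, Pinsker's inequality gives
$$d_{\rm TV}\big(N(0,C),N(x,C)\big)\le\tfrac12\|C^{-1/2}x\|.\tag{1}$$
By [16, Theorem II.13], the smallest singular value of an $N\times r$ standard Gaussian matrix $G$ with $N\ge r$ satisfies
$$\mathbb P\{\sigma_{\min}(G)\le\sqrt N-\sqrt r-t\}\le e^{-t^2/2},\qquad t>0.\tag{2}$$

### B. Sparse identification algorithms

Consider the stochastic regression model
$$y_{k+1}=\varphi_k^\top\theta+w_{k+1},\qquad 0\le k<n,\quad\theta\in\mathbb R^r.\tag{3}$$

**Assumption 1.** For some filtration $\{\mathcal F_k\}$, the regressor $\varphi_k$ is $\mathcal F_k$-measurable. The noise $w_{k+1}$ is $\mathcal F_{k+1}$-measurable, standard Gaussian and independent of $\mathcal F_k$.

A *system* is a model (3) satisfying Assumption 1. It is *open loop* if the whole regressor sequence is independent of the whole noise sequence. Our lower bounds hold a fortiori for the martingale difference noise of [1], [2]. Put
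$$V_n=\sum_{k<n}\varphi_k\varphi_k^\top,\qquad\lambda_n=\lambda_{\min}(V_n),\qquad R_n=r+\sum_{k<n}\|\varphi_k\|^2.$$
When $\lambda_n\ge1$, this $R_n$ is of the same order as the one in [1].

Let $H^*=\{l:\theta(l)=0\}$. Finitely many observations cannot separate zero from arbitrarily small coefficients, so we fix a resolution and normalize it to $1$. An output $\hat H$ is *correct* if
$$H^*\subseteq\hat H\subseteq\{l:|\theta(l)|<1\}.$$
We consider three parameter classes:
$$\Theta_1(s)=\{\theta:\|\theta\|_0\le s\},$$
$$\Theta_2(s)=\{\theta\in\Theta_1(s):|\theta(l)|\ge1\text{ for all }l\notin H^*\},\qquad\Theta_3=\{0,\pm1\}^r.$$
On $\Theta_2(s)$ and $\Theta_3$, correctness means $\hat H=H^*$.

An algorithm *identifies $\Theta$ under an excitation condition* if, for all large $r$ and every system with $\theta\in\Theta$,
$$\mathbb P\{\text{the condition holds and }\hat H\text{ is not correct}\}\le1/3.$$
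It receives $s$ and the data $\{\varphi_k,y_{k+1}\}_{k<n}$, and it may be randomized. It is *efficient* if its bit complexity is polynomial in $r$, $n$ and $\log R_n$. As usual, we describe algorithms and reductions in exact arithmetic, since polynomially many digits suffice to implement them. Parameter sequences such as $s(r)$ are taken to be efficiently computable.

We use two reference algorithms. Each computes an estimate $\hat\theta$ and returns $\hat H=\{l:|\hat\theta(l)|<1/2\}$, which is correct whenever $\|\hat\theta-\theta\|_\infty<1/2$.

- *Thresholded LS* minimizes $\sum_{k<n}(y_{k+1}-\varphi_k^\top x)^2$ over $x\in\mathbb R^r$. Apart from initialization, this is the algorithm of [1] at our resolution. It is efficient.
- *Exhaustive search* minimizes the same sum over $\Theta_1(s)$, or over $\Theta_3$ when $\theta$ is known to lie there.

## III. Theoretical Limits of Efficient Sparse Identification

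The lower bound of this section uses the following testing problem. Draw $u$ uniformly from the vectors in $\{0,\pm1\}^p$ with $\kappa$ nonzero entries, and put $\bar u=(-1,u)/\sqrt{\kappa+1}$. One observes $M$ independent samples $(X_0,X)\in\mathbb R\times\mathbb R^p$, all drawn from one of the two laws
$$\text{null: }N(0,I),\qquad\text{planted: }N\big(0,I-(1-\eta^2)\bar u\bar u^\top\big).$$

**Assumption 2 (Negatively spiked sparse PCA).** Fix $\delta\in(0,0.1]$. Suppose that $\kappa=p^{\Omega(1)}$, $M=o(\min\{p,\kappa^{2-\delta}\})$, $0<\eta<1$ and $M\log(1/\eta)\le p^{3/2}$. Then no polynomial-time test is correct with probability $1-o(1)$ under both hypotheses.

*Remark 1.* This is a weakening of [10, Assumption 1.4], which allows every $\eta$ and also excludes some subexponential running times. We restrict $\eta$ to stay away from the precision at which lattice reduction applies. Low-degree and statistical query evidence for the assumption is given in [10], [11], [14].

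### A. Sufficient excitation conditions

We begin with a known inequality. Let $S_n=\sum_{k<n}\varphi_kw_{k+1}$. For an index set $A$, let $S_A$ and $V_A$ be the corresponding subvector of $S_n$ and principal submatrix of $V_n$.

**Lemma 1** ([5, Theorem 1]). For fixed $A$ and $\rho\in(0,1)$, with probability at least $1-\rho$,
$$S_A^\top(I+V_A)^{-1}S_A\le\log\det(I+V_A)+2\log(1/\rho).$$

The following benchmarks follow by standard arguments.

**Proposition 1.** With error probability $O(1/r)$:

(a) in open loop, thresholded LS identifies $\mathbb R^r$ under $\lambda_n\ge16\log r$;

(b) thresholded LS identifies $\mathbb R^r$ under $\lambda_n\ge41r\log R_n$;

(c) exhaustive search identifies $\Theta_1(s)$ under $\lambda_n\ge321s\log R_n$;

(d) exhaustive search identifies $\Theta_3$ under $\lambda_n\ge24\log r$.

*Proof.* Write $h=\hat\theta-\theta$.

(a) Given the regressors, each $h(l)$ is centered Gaussian with variance at most $1/\lambda_n$. The error probability is at most $2re^{-\lambda_n/8}\le2/r$.

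(b), (c) Apply Lemma 1 to every nonempty $A$ with $\rho=r^{-2|A|}$. The total failure probability is at most $(1+r^{-2})^r-1\le2/r$. If $\lambda_n\ge1$, then $V_A^{-1}\preceq2(I+V_A)^{-1}$. Since $\log\det(I+V_A)\le|A|\log R_n$ and $R_n\ge r$, we obtain
$$S_A^\top V_A^{-1}S_A\le10|A|\log R_n\quad\text{for all }A.$$
For LS, it follows that $\lambda_n\|h\|^2\le S_n^\top V_n^{-1}S_n\le10r\log R_n$.

For exhaustive search, $\|h\|_{V_n}^2\le2h^\top S_n$, and $h$ is supported on a set $A$ with $|A|\le2s$. By the Cauchy–Schwarz inequality,
$$\lambda_n\|h\|^2\le4S_A^\top V_A^{-1}S_A\le80s\log R_n.$$
In both cases $\|h\|<1/2$.

(d) Fix $h\ne0$ with $\theta+h\in\Theta_3$. The variable $\exp(\frac12h^\top S_n-\frac18\|h\|_{V_n}^2)$ has mean one. If $\theta+h$ fits the data at least as well as $\theta$ and $\lambda_n\ge24\log r$, this variable is at least $\exp(\|h\|_{V_n}^2/8)\ge r^{3\|h\|_0}$. There are at most $(2r)^j$ such vectors $h$ with $\|h\|_0=j$. Markov's inequality bounds the error probability by $\sum_{j\ge1}(2/r^2)^j$. ∎

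### B. Closed loops with simulated excitation

Fix $\theta$ with $\|\theta\|\ge1$, a probability law $\nu$ on $\mathbb R^r$, and integers $m\ge1$ and $T\ge2$. Put $\tau=1/(2\|\theta\|)$. Define the $T\times T$ matrix $U$ by
$$U_{kj}=2^{k-1-j}\ \text{ if }j\ge k,\qquad U_{kj}=0\ \text{ otherwise}.$$
Its row sums and column sums are less than one, so $\|U\|\le1$.

An *episode* is built from independent random vectors
$$\varphi_0\sim\nu,\qquad\xi_1,\dots,\xi_T\sim N(0,\tau^2I_r),\qquad v\sim N\big(0,I_T-\tfrac14UU^\top\big)\tag{4}$$
by setting, for $1\le k\le T$,
$$\varphi_k=2\varphi_{k-1}+\xi_k,\qquad w_k=v_k+\sum_{j\ge k}U_{kj}\,\theta^\top\xi_j,\qquad y_k=\varphi_{k-1}^\top\theta+w_k.\tag{5}$$
Its data are $\{\varphi_k,y_{k+1}\}_{k<T}$. Let $\mathcal S(\theta,\nu,m,T)$ be the concatenation of $m$ independent episodes, so that $n=mT$.

In (5) the noise appears to depend on the future. Part (i) below shows that the same process is an ordinary causal closed loop. Write $\bar\xi=\sum_{j=1}^T2^{-j}\xi_j$, whose coordinates have variance less than one. Let $\nu_x$ denote the translate of $\nu$ by $x$.

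**Theorem 1 (Simulated Excitation).**

(i) $\mathcal S(\theta,\nu,m,T)$ satisfies Assumption 1. Within each episode, the regressors obey the linear time-invariant feedback law
$$z_k=\tfrac12\big(z_{k-1}+y_k-\varphi_{k-1}^\top\theta\big),\qquad\varphi_k=2\varphi_{k-1}+\tau^2\theta z_k+\chi_k,\tag{6}$$
where $z_0=0$ and $\{\chi_k\}$ is a Gaussian input independent of the noise.

(ii) If $m(T-1)\ge16r$, then with probability at least $1-e^{-r/2}$,
$$\lambda_n\ge\frac{m(T-1)}{144\|\theta\|^2}.$$
Moreover, $\mathbb ER_n\le r+m4^T(\mathbb E\|\varphi_0\|^2+r)$.

(iii) Let $(a,b)$ be any random pair with $a\sim\nu$ and $b\in\mathbb R$. There is a polynomial-time procedure whose only inputs are $T$, $\|\theta\|$ and $m$ independent copies of $(a,b)$. Its output is within total variation distance
$$m\Big(\mathbb E\,d_{\rm TV}(\nu,\nu_{\bar\xi})+2^T\,\mathbb E|b-a^\top\theta|\Big)\tag{7}$$
of the data of $\mathcal S(\theta,\nu,m,T)$.

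*Proof.* (i) The variables $\theta^\top\xi_j$ are independent $N(0,1/4)$. Hence $(w_1,\dots,w_T)$ has covariance
$$I-\tfrac14UU^\top+\tfrac14UU^\top=I.$$
The $w_k$ and $\xi_j$ are jointly Gaussian and independent of $\varphi_0$, and
$$\operatorname{Cov}(\xi_j,w_k)=\tau^2U_{kj}\theta.\tag{8}$$
This covariance vanishes for $j<k$. Therefore $w_{k+1}$ is independent of
$$\mathcal F_k=\sigma(\varphi_0,\xi_1,\dots,\xi_k,w_1,\dots,w_k),$$
and $\varphi_k$ is $\mathcal F_k$-measurable. For later episodes, add all variables of the earlier episodes to $\mathcal F_k$. This proves Assumption 1.

The first recursion in (6) gives $z_j=\sum_kU_{kj}w_k$. Put $\chi_j=\xi_j-\tau^2\theta z_j$. By (8), $\operatorname{Cov}(\chi_j,w_k)=0$ for all $j$ and $k$. Joint Gaussianity gives the asserted independence.

(ii) Since $\xi_k=\varphi_k-2\varphi_{k-1}$, Minkowski's inequality gives, in each episode and for every $x$,
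$$\sum_{k=1}^{T-1}(x^\top\xi_k)^2\le9\sum_{k=0}^{T-1}(x^\top\varphi_k)^2.$$
Thus $V_n\succeq\frac{\tau^2}9G^\top G$, where $G$ is a standard Gaussian matrix with $N=m(T-1)$ rows. By (2) with $t=\sqrt N/4$, we have $\sigma_{\min}(G)\ge\sqrt N/2$ with probability at least $1-e^{-N/32}$. This gives $\lambda_n\ge\tau^2N/36$, as claimed.

The bound on $R_n$ follows from $\mathbb E\|\varphi_k\|^2\le4^k(\mathbb E\|\varphi_0\|^2+r)$.

(iii) For each pair $(a,b)$, draw fresh $\xi$ and $v$ as in (4), and output the episode
$$\varphi_k=2^k\Big(a-\sum_{j>k}2^{-j}\xi_j\Big),\qquad y_{k+1}=2^kb+v_{k+1},\qquad0\le k<T.\tag{9}$$
This procedure uses $\theta$ only through $\tau$.

In a true episode, put $a'=\varphi_0+\bar\xi$. Solving (5) gives
$$\varphi_k=2^ka'-\sum_{j>k}2^{k-j}\xi_j,\qquad w_{k+1}=v_{k+1}+\sum_{j>k}2^{k-j}\theta^\top\xi_j.$$
The two sums cancel in the output, so
$$y_{k+1}=2^ka'^\top\theta+v_{k+1}.$$
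A true episode is therefore exactly (9), with $(a,b)$ replaced by $(a',a'^\top\theta)$.

We compare the two episodes in two steps.

First, replace $b$ by $a^\top\theta$ in (9). Given $(a,b,\xi)$, this shifts the output vector by a vector of norm at most $2^T|b-a^\top\theta|$. Since $\operatorname{Cov}(v)\succeq\frac34I$, inequality (1) bounds the change in law by $2^T\mathbb E|b-a^\top\theta|$.

Second, replace $a$ by $a'$. Given $(\xi,v)$, their laws are $\nu$ and $\nu_{\bar\xi}$. The change in law is at most $\mathbb E\,d_{\rm TV}(\nu,\nu_{\bar\xi})$.

Summing over the $m$ independent episodes gives (7). ∎

*Remark 2.* For $m<r$, the input of the simulator is an underdetermined linear system. Its output is nevertheless excited in every direction, and the excitation grows without bound as $T$ increases. This excitation cannot help an algorithm, because the algorithm could have generated it.

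Regressors that track past noise appear in the counterexample of [2]. The forward representation of an explosive autoregression, and the LS bias it causes, appear in [15]. The new step here is to choose $v$ so that the outputs in (9) involve $\theta$ only through $b$, while the noise remains exactly white.

### C. Optimality of thresholded least squares

**Theorem 2 (Excitation Lower Bound).** Let Assumption 2 hold. Fix $\gamma\in(0,1)$ and $\delta\in(0,0.1]$. Put $s=\lceil r^\gamma\rceil$ and $F=\min\{r,s^{2-\delta}\}$, and let $g=g(r)>0$.

(a) If $g=o(F)$, no efficient algorithm identifies $\Theta_1(s)$ under $\lambda_n\ge g\log R_n$. In particular, for $\gamma>1/2$ this holds for every $g=o(r)$.

(b) If $g=o(F/s)$, no efficient algorithm identifies $\Theta_1(s)\cap\Theta_3$ under $\lambda_n\ge g\log R_n$.

*Proof.* Suppose such an algorithm exists. We build a test that contradicts Assumption 2, with $p=r-2$ and $\kappa=s-2$.

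*Step 1: Parameters.* Put $\mu=\kappa^{-1/2}$ in case (a) and $\mu=1$ in case (b). Define
$$\theta^{(1)}=(1,0,\mu u),\qquad\theta^{(2)}=(0,1,\mu u).$$
Both vectors belong to the class under consideration. Their common squared norm $\omega=1+\mu^2\kappa$ is known without knowing $u$. Set
$$m=\lceil1440\,\omega g\rceil,\qquad T=1+\big\lceil\max\{\log_2r,\,16r/m\}\big\rceil,\qquad\eta=2^{-T}r^{-6}.$$
In both cases $m=o(F)$, so $m\le r$ and $mT=O(r\log r)$.

Choose $K\to\infty$ with $K\le\log r$ and $Km=o(F)$, and take $M=Km$ samples. Then $M\log(1/\eta)=O(r\log^2r)$, so Assumption 2 applies.

*Step 2: The test.* Split the samples into $K$ batches of size $m$. For each batch, draw $J$ uniformly from $\{1,2\}$. For each sample $(X_0,X)$ of that batch, draw independent standard Gaussians $Z_1,Z_2$ and form
$$a=(r^2Z_1,\ r^2Z_2,\ r^4X),\qquad b=r^2Z_J+\mu r^4X_0.$$
Apply the simulator (9) to these $m$ pairs, with norm $\sqrt\omega$. Run the identification algorithm on the result, stopping it at its time bound for $\log R_n\le10(T-1)$.

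Set $\hat J=2$ if the algorithm returns a set containing the index $1$, and $\hat J=1$ otherwise. Declare "planted" if $\hat J=J$ in at least $7K/12$ batches. This test runs in polynomial time.

*Step 3: The planted case.* Condition on $u$ and $J$. The covariance of $X$ is
$$I-(1-\eta^2)\frac{uu^\top}{\kappa+1}\succeq\frac1rI.$$
Hence the law $\nu$ of $a$ is centered Gaussian with covariance at least $r^4I$. By (1),
$$\mathbb E\,d_{\rm TV}(\nu,\nu_{\bar\xi})\le r^{-2}\,\mathbb E\|\bar\xi\|\le r^{-3/2}.$$
Also $X_0-u^\top X\sim N(0,(\kappa+1)\eta^2)$. Consequently,
$$2^T\,\mathbb E|b-a^\top\theta^{(J)}|\le2^Tr^{9/2}\eta=r^{-3/2}.$$
By (7), the simulated data are within distance $2r^{-1/2}$ of the data of $\mathcal S(\theta^{(J)},\nu,m,T)$.

We next check the excitation of this system. Since $\mathbb E\|a\|^2\le r^9$, Theorem 1(ii) and Markov's inequality give $R_n\le4^Tr^{12}$ with probability $1-O(1/r)$. As $r\le2^{T-1}$, this implies $\log R_n\le10(T-1)$. Theorem 1(ii) then gives, with probability $1-O(1/r)$,
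$$\lambda_n\ge\frac{m(T-1)}{144\,\omega}\ge g\log R_n.$$

A correct output $\hat H$ contains the index $1$ exactly when $J=2$. Hence $\mathbb P\{\hat J=J\mid u\}\ge2/3-o(1)$, uniformly in $u$. The batches are independent given $u$. By Hoeffding's inequality, the test declares "planted" with probability $1-o(1)$.

*Step 4: The null case.* Now $X_0$ is independent of $a$. Given $a$ and $J$, the variable $b$ has law $N(r^2Z_J,\mu^2r^8)$. By (1), the laws of $(a,b)$ for $J=1$ and $J=2$ are within distance
$$\frac{\mathbb E|Z_1-Z_2|}{2\mu r^2}\le r^{-3/2}.$$
The laws of a whole batch of pairs are thus within distance $r^{-1/2}$.

The simulator and the algorithm see $J$ only through these pairs, so $\mathbb P\{\hat J=J\}\le1/2+o(1)$. The batches are independent, and the test declares "null" with probability $1-o(1)$. This contradicts Assumption 2. ∎

The proof of Proposition 1(b) gives $\|\hat\theta-\theta\|^2\le10r\log R_n/\lambda_n$ for LS when $\lambda_n\ge1$. This is the rate of [1, Corollary 1] with its dependence on the dimension made explicit. No efficient estimator improves its order, even coordinatewise.

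**Corollary 1.** Let Assumption 2 hold, and let $s=\lceil r^\gamma\rceil$ with $1/2<\gamma<1$. If $g=o(r)$, no efficient estimator satisfies
$$\mathbb P\Big\{\lambda_n\ge1,\ \|\hat\theta-\theta\|_\infty^2>\frac{g\log R_n}{\lambda_n}\Big\}\le\frac13$$
for all systems with $\theta\in\Theta_1(s)$.

*Proof.* We may assume $g\ge1$. Thresholding such an estimator at $1/2$ identifies $\Theta_1(s)$ under $\lambda_n\ge5g\log R_n$, contrary to Theorem 2(a). ∎

*Remark 3 (Bounded regressors).* For $\gamma>1/2$, the lower bound needs neither high precision nor large signals. We may enlarge $g$ so that $\omega g\ge r/\log r$. Then $T=1+\lceil\log_2r\rceil$ and $\eta\ge r^{-8}$, and $R_n\le r^{15}$ with high probability.

Now put $q=r^{15}$ and replace each observation $(\varphi,y)$ by the $q$ observations
$$\big(\varphi/\sqrt q,\ \ y/\sqrt q+Z_i-\bar Z\big),\qquad i=1,\dots,q,$$
where the $Z_i$ are fresh standard Gaussians with sample mean $\bar Z$. The $q$ new noises are independent standard Gaussians, independent of the past. Assumption 1 is preserved, and $V_n$ and $R_n$ are unchanged. Theorem 2 therefore remains true if the excitation condition also requires $\max_k\|\varphi_k\|\le1$.

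### D. Comparison of excitation conditions

Table I collects the orders of $\lambda_n$, including the results of Section IV.

**Table I. Excitation for sparse identification**

| Class | Open loop, efficient: sufficient | Feedback, exhaustive: sufficient | Feedback, efficient: sufficient | Feedback, efficient: insufficient |
|---|---|---|---|---|
| $\Theta_1(s)$, $s=r^\gamma$, $\gamma>\frac12$ | $\log r$ | $s\log R_n$ | $r\log R_n$ | $o(r)\log R_n$ |
| $\Theta_1(s)$, $s=r^\gamma$, $\gamma\le\frac12$ | $\log r$ | $s\log R_n$ | $r\log R_n$ | $s^{2-\epsilon}\log R_n$ |
| $\Theta_2(s)$, $s=\log\log r$ | $\log r$ | $s\log R_n$ | $r\log R_n$ | $(\log r)^{1-\epsilon}\log R_n$ |
| $\Theta_3$ | $\log r$ | $\log r$ | $r^2$ | $r^{2-\epsilon}$ |

The last column uses Assumption 2 in the first two rows and Assumption 3 in the others. It applies to every efficient method, including the LASSO, the adaptive LASSO and the algorithm of [4]. In the last row, the open-loop order $\log r$ remains statistically sufficient under feedback, so the additional excitation is needed for computational reasons alone.

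## IV. Applications to Exact Identification of the Zero Set

The hard parameters of Theorem 2(a) have many small nonzero entries, which the algorithm is not asked to classify. We now consider parameters whose nonzero entries are bounded away from zero, as in the finite-observation result of [1]. The class $\Theta_3$ arises, for example, when $\theta$ lists the signed links entering one node of a network.

### A. An efficient algorithm without the Lai–Wei condition

For $\theta\in\Theta_3$, Proposition 1(d) shows that the factor $\log R_n$ is statistically unnecessary. We remove it in polynomial time.

The algorithm runs weighted LS on an affine lattice containing $\theta$. It fixes one lattice coordinate whenever the data determine that coordinate. Dimension reduction of this kind comes from lattice-based cutting-plane methods; see [22]. The final regression on predicted outputs is the device of [6]. Lattice reduction was applied to regression with independent regressors in [21].

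We need the following facts from [17], for the inner product given by a matrix $W\succeq I$. The LLL algorithm turns an integer lattice basis into a *reduced* basis $f_1,\dots,f_d$ of the same lattice in polynomial time. Every initial segment of a reduced basis is reduced. If $f_d^*$ is the last Gram–Schmidt vector, then
$$\|f_i\|_W^2\le2^{d-1}\|f_d^*\|_W^2,\qquad1\le i\le d.\tag{10}$$

Given weights $\omega_j$, put
$$Q_k(x)=\|x\|^2+\sum_{j<k}\omega_j(y_{j+1}-\varphi_j^\top x)^2,\qquad W_k=I+\sum_{j<k}\omega_j\varphi_j\varphi_j^\top.$$

> **Algorithm 1 (Lattice-reduced least squares)**
>
> **Step 0.** Set $d=r$ and $f_0=0$, and let $f_1,\dots,f_r$ be the standard basis. Throughout, $E=\operatorname{span}(f_1,\dots,f_d)$. Perform Steps 1 and 2 for $k=0,\dots,n-1$.
>
> **Step 1.** Reduce $f_1,\dots,f_d$ with respect to $W_k$. While $d\ge1$ and $\|f_d^*\|_{W_k}>4r$:
> - write the minimizer of $Q_k$ on $f_0+E$ as $f_0+\sum_{i=1}^dt_if_i$;
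> - replace $f_0$ by $f_0+\operatorname{round}(t_d)f_d$, delete $f_d$, and decrease $d$ by one.
>
> **Step 2.** Let $x_k$ minimize $Q_k$ on $f_0+E$, and put
> $$\ell_k=\max\{(\varphi_k^\top x)^2:x\in E,\ \|x\|_{W_k}\le1\}.$$
> Let $\omega_k$ be the largest of $1,\frac12,\frac14,\dots$ such that $h_k:=\omega_k\ell_k\le1$. Set $\hat y_{k+1}=\varphi_k^\top x_k$ if $\omega_k=1$, and $\hat y_{k+1}=y_{k+1}$ otherwise.
>
> **Step 3.** Compute $\tilde\theta=V_n^{-1}\sum_{k<n}\varphi_k\hat y_{k+1}$ (take $\tilde\theta=0$ if $V_n$ is singular). Round each coordinate to the nearest integer, and return this vector and its zero set.

**Theorem 3 (Exact Identification).** Algorithm 1 is efficient. For every system with $\theta\in\Theta_3$, the probability that $\lambda_n\ge65r^2$ and the algorithm does not return $\theta$ is $O(r^{-2})$.

*Proof.* The algorithm makes $n$ calls to LLL and at most $r$ deletions. Its other operations are linear algebra on numbers of polynomial length. We prove correctness in three steps.

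*Step 1: A deterministic bound.* We claim that
$$\sum_{k<n}\log(1+h_k)\le r^2.\tag{11}$$
Let $\Psi$ be the logarithm of the Gram determinant of the current basis in the current inner product, with $\Psi=0$ if $d=0$. Initially $\Psi=0$. Basis reduction leaves $\Psi$ unchanged. By the matrix determinant lemma, passing from $W_k$ to $W_{k+1}$ increases $\Psi$ by $\log(1+h_k)$.

When the while loop ends, (10) gives $\|f_i\|_{W_k}^2\le2^{r+3}r^2$ for $1\le i\le d$. Passing to $W_{k+1}$ multiplies squared lengths on $E$ by at most $1+h_k\le2$. So at the start of every round, and also after the last one, the lattice has a basis with squared lengths at most $\Gamma=2^{r+4}r^2$.

Suppose the dimension falls from $d$ to $d'$ in one round. Project the old lattice orthogonally to the new space $E$, in the current inner product. The fall in $\Psi$ is the log Gram determinant of this projected lattice. That lattice has rank $d-d'$ and is generated by vectors of squared length at most $\Gamma$. By Hadamard's inequality, the fall is at most $(d-d')\log\Gamma$.

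Likewise, the final value of $\Psi$ is at most the final dimension times $\log\Gamma$. The total increase of $\Psi$ is therefore at most $r\log\Gamma\le r^2$, which proves (11).

*Step 2: All deletions are correct.* At any stage of the algorithm, put
$$D=Q_k(\theta)-\min_{f_0+E}Q_k.$$
Initially $D=\|\theta\|^2\le r$. A deletion shrinks $f_0+E$, so it cannot increase $D$.

Put $e_k=\sqrt{\omega_k}\,\varphi_k^\top(\theta-x_k)$ and $\tilde w_k=\sqrt{\omega_k}\,w_{k+1}$. Adding observation $k$ increases $Q_k(\theta)$ by $\tilde w_k^2$ and increases the minimum by $(e_k+\tilde w_k)^2/(1+h_k)$. Hence $D$ changes by
$$Y_k-\frac{e_k^2}{2(1+h_k)},\qquad\text{where }Y_k=\frac{h_k\tilde w_k^2-2e_k\tilde w_k-e_k^2/2}{1+h_k}.$$

The variables $e_k,h_k,\omega_k$ are $\mathcal F_k$-measurable. For standard Gaussian $w$ and $\alpha<1/2$,
$$\mathbb Ee^{\alpha w^2+\beta w}=(1-2\alpha)^{-1/2}\exp\frac{\beta^2}{2(1-2\alpha)}.$$
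Take $\alpha=\frac{h_k\omega_k}{8(1+h_k)}\le\frac1{16}$ and $\beta=-\frac{e_k\sqrt{\omega_k}}{4(1+h_k)}$. Then
$$\frac{\beta^2}{2(1-2\alpha)}\le\frac{e_k^2}{16(1+h_k)},\qquad(1-2\alpha)^{-1/2}\le e^{2\alpha}\le(1+h_k)^{1/4}.$$
It follows that $\mathbb E[e^{Y_k/8}\mid\mathcal F_k]\le(1+h_k)^{1/4}$.

By (11) and the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-r}$ all partial sums of the $Y_k$ are at most $2r^2+8r$. On this event, at every stage,
$$D+\tfrac14\sum_{j<k}e_j^2\le2r^2+9r\le3r^2.\tag{12}$$

We show by induction that, on this event, $\theta\in f_0+\sum_{i=1}^d\mathbb Zf_i$ throughout. This is true initially. Suppose that just before a deletion $\theta=f_0+\sum_{i=1}^dn_if_i$ with integers $n_i$, and let $x$ be the current minimizer. Then $D=\|\theta-x\|_{W_k}^2$, so
$$|n_d-t_d|\,\|f_d^*\|_{W_k}\le\|\theta-x\|_{W_k}\le2r.$$
Since $\|f_d^*\|_{W_k}>4r$, rounding $t_d$ gives $n_d$, which completes the induction. In particular $D\ge0$ throughout, and (12) gives $\sum_{k<n}e_k^2\le12r^2$.

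*Step 3: The final regression.* If $\omega_k<1$, then $h_k>1/2$. By (11), there are at most $2.5r^2$ such indices. The martingale sum $\sum_k\mathbf 1\{\omega_k<1\}(w_{k+1}^2-1)$ therefore has variance at most $5r^2$. By Chebyshev's inequality, $\sum_{k:\omega_k<1}w_{k+1}^2\le4r^2$ with probability $1-O(r^{-2})$.

Combining the two bounds,
$$\sum_{k<n}(\hat y_{k+1}-\varphi_k^\top\theta)^2\le16r^2.$$
Least squares is an orthogonal projection, so $\|\tilde\theta-\theta\|_{V_n}^2\le16r^2$ whenever $V_n$ is nonsingular. If $\lambda_n\ge65r^2$, then $\|\tilde\theta-\theta\|<1/2$ and rounding returns $\theta$. ∎

### B. Lower bounds for exact identification

**Assumption 3 (Random subset sum).** Fix $\epsilon>0$. Let $s\to\infty$ with $s\le r/2$, and let $r\le L\le r^{2-\epsilon}$. Draw $c_1,\dots,c_r$ independently and uniformly from $\{0,\dots,2^L-1\}$. Independently, draw $\theta$ uniformly from the vectors in $\{0,1\}^r$ with $s$ ones. Given the $c_j$ and $t=\sum_jc_j\theta(j)\bmod2^L$, no polynomial-time algorithm recovers $\theta$ with probability at least $1/2$ for all large $r$.

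*Remark 4.* For $s=r/2$, this is the classical low-density subset-sum problem [18], [19]. For slowly growing $s$, it is the planted $s$-SUM problem with long numbers. The polynomial-time algorithms known to us are lattice methods, and they require $L\ge r^{2-o(1)}$; see [18], [20].

**Theorem 4.** Let Assumption 3 hold, and fix $\epsilon\in(0,1)$.

(a) No efficient algorithm identifies $\Theta_3$ under $\lambda_n\ge r^{2-\epsilon}$, even if $\theta$ is known to be binary with $\lceil\log r\rceil$ ones.

(b) For $s=\lceil\log\log r\rceil$, no efficient algorithm identifies $\Theta_2(s)$ under $\lambda_n\ge(\log r)^{1-\epsilon}\log R_n$.

*Proof.* Suppose such an algorithm exists. Choose
$$\text{(a)}\quad s=\lceil\log r\rceil,\qquad m=1,\qquad T=1+\lceil144sr^{2-\epsilon}\rceil;$$
$$\text{(b)}\quad s=\lceil\log\log r\rceil,\qquad m=\lfloor\log r/\log s\rfloor,\qquad T=1+\lceil16r/m\rceil.$$
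Put $B=T+\lceil5\log_2r\rceil$ and $L=mB$. In both cases,
$$m\le\log r,\qquad s^m\le r,\qquad16r\le m(T-1)\le L\le r^{2-\epsilon/2}.$$
We solve the subset-sum problem with these parameters, guessing carries as in [23].

Write $c_j$ and $t$ in base $2^B$, with digits $c_{ij}$ and $t_i$ for $1\le i\le m$, least significant first. Let $\sigma_i=\sum_jc_{ij}\theta(j)$. Addition with carries gives
$$\sigma_i+q_{i-1}=t_i+2^Bq_i,\qquad q_0=0,\quad q_i\in\{0,\dots,s-1\}.$$
Thus $(\sigma_1,\dots,\sigma_m)$ belongs to a computable list of at most $s^m\le r$ candidates.

With independent variables $\zeta_{ij}$ uniform on $[0,1]$, put
$$a_i(j)=r^22^{-B}(c_{ij}+\zeta_{ij}),\qquad b_i=r^22^{-B}\sigma_i.$$
Given $\theta$, the pairs $(a_i,b_i)$ are independent and identically distributed. The law $\nu$ of $a_i$ is uniform on $[0,r^2]^r$. We have
$$d_{\rm TV}(\nu,\nu_x)\le\|x\|_1/r^2,\qquad2^T|b_i-a_i^\top\theta|\le2^{T-B}r^2s\le r^{-2}.$$
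By (7), the simulator with norm $\sqrt s$ produces data within distance $2m/r=o(1)$ of those of $\mathcal S(\theta,\nu,m,T)$.

Here $\mathbb E\|a_i\|^2\le r^5$ and $T/\log r\to\infty$. By Theorem 1(ii) and Markov's inequality, with probability $1-o(1)$,
$$\lambda_n\ge\frac{m(T-1)}{144s},\qquad\log R_n\le2(T-1).$$
In case (a), this gives $\lambda_n\ge r^{2-\epsilon}$. In case (b), it gives $\lambda_n/\log R_n\ge m/(288s)\ge(\log r)^{1-\epsilon}$. On the simulated data, the algorithm therefore returns $H^*$ with probability at least $2/3-o(1)$.

Run the simulator and the algorithm, with the corresponding time limit, for every candidate on the list. Accept an output if its complement has $s$ elements and subset sum $t$ modulo $2^L$. Each binary vector other than $\theta$ has this sum with probability $2^{-L}$. So, except with probability at most $2^{r-L}=o(1)$, only $\theta$ can be accepted.

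We have recovered $\theta$ in polynomial time with probability at least $2/3-o(1)$, contrary to Assumption 3. ∎

*Remark 5.* If Assumption 3 is accepted only in the classical case $s=\lfloor r/2\rfloor$, take $m=1$ and $T=1+\lceil144sr^{1-\epsilon}\rceil$. The same proof then excludes efficient identification of $\Theta_3$ under $\lambda_n\ge r^{1-\epsilon}$.

*Remark 6.* The controller (6) is tuned to the plant, as the model of [1], [2] permits. In Theorem 4 this dependence can be removed if the controller may use exhaustive search.

Use $m+1$ digits, and prepend one observation with regressor $2^Ta_{m+1}$. Its output is simulated, with error $o(1)$, by $2^Tb_{m+1}$ plus a standard Gaussian. From this observation, minimizing the residual over binary vectors with $s$ ones gives $\theta$, except with probability $O(r^s2^{-T})=o(1)$. The controller then runs (6) with that estimate. Theorem 4 thus holds for a single known feedback law that does not depend on $\theta$.

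## V. Conclusion

Under feedback, excitation that determines a sparse parameter need not make it efficiently computable. Assuming the hardness of negatively spiked sparse PCA, the thresholded LS algorithm of Wang and Zhu has the optimal excitation order $r\log R_n$ among efficient algorithms for sparsity $r^\gamma$ with $1/2<\gamma<1$. For parameters in $\{0,\pm1\}^r$, excitation of order $r^2$ suffices in polynomial time with no condition on $R_n$. Under the subset-sum assumption, this exponent is optimal.

Several questions remain open. The upper and lower bounds in the two middle rows of Table I do not match. We do not know whether Theorem 2 holds for a single feedback law independent of the parameter. It would also be useful to know whether the same barrier occurs for single-input ARX and Hammerstein systems.
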